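# Unstable Zeros and Filter Divergence in Linear Dynamic Systems with Parametric Uncertainties

Claude

*Autonomous unpublished manuscript*

This paper asks whether the Gaussian moment-matching filter for a linear system with white Gaussian parameter fluctuations has bounded error when its model is exactly right. We assume a mean-square stable system with nondegenerate additive noises. The fluctuations affect all coefficients of some of the state equations and reach all measured outputs in one step. Let $\zeta_*$ be the largest modulus of a zero of the channel from these equations to the outputs. If $\zeta_*<1$, the mean-square error is bounded. If $\zeta_*>1$, it equals $\zeta_*^{2k+o(k)}$ at time $k$, however small the fluctuations are.

For a Linear Dynamic System (LDS) with white, or *irreducible*, Parametric Uncertainty (PU), Yatsenko [1] obtains a Kalman-type filter whose predicted covariance contains the square of the current estimate. He suggests that omitting the PU terms is one reason why Kalman filters diverge. The natural next question is whether including them can cause divergence.

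It can, on systems where the Kalman filter that ignores the PU has bounded error. A large estimate makes the filter expect large fluctuations, so the measurements hardly surprise it. Along an unstable zero, however, its ability to correct an error is limited by the total surprise it has registered.

The best linear filter [2] uses the unconditional second moment of the state, so it has no such feedback. For nonlinear Kalman-type filters, the closest stability results known to us are sufficient conditions. They require small noise [3, 4], or a bounded reported covariance and contracting error dynamics [5]. Divergence is known for the extended Kalman filter as a parameter estimator [6], and for an ensemble filter on a specially built nonlinear map [7]. For the partially observed systems considered here we obtain a sharp threshold, and the exact growth rate above it, without small-noise or error-contraction assumptions. The role of unstable zeros in linear estimation is classical [8, 9], and inequality (13) below is a pathwise relative of the interpolation constraints of [10].

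The first part gives the definitions. The second bounds the error from above. The third proves divergence, also under feedback, describes single trajectories, and ends with an example and a repair of the filter.

## Definitions

### *Linear Dynamic Systems and Model of PU*

The system is

$$x_{k+1}=Fx_k+Gu_k+B\,\Xi_k\phi_k+w_k,\qquad z_k=Hx_k+v_k,\qquad \phi_k=\binom{x_k}{u_k},\tag{1}$$

where $x_k\in\mathbb R^N$, $u_k\in\mathbb R^M$, $z_k\in\mathbb R^L$, and $B$ is $N\times r$. The following assumptions hold throughout.

- The $\Xi_k$ are identically distributed centered Gaussian $r\times(N+M)$ matrices with nonsingular covariance tensor.
- $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$ with $Q,R\succ0$, and $x_0\sim\mathcal N(\bar x_0,\alpha_0)$. All these variables and the $\Xi_k$ are independent.
- $\operatorname{rank}HB=L$.

Thus $F,G$ are the mean parameter matrices, and $B$ selects the uncertain equations. Put

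$$\mathcal T(X)=FXF^T+B\,\mathbb E[\Xi\operatorname{diag}(X,0)\,\Xi^T]B^T .$$

*Definition 1.* The LDS is *mean-square stable* if $\mathcal T$ has spectral radius less than 1.

In that case $F$ also has spectral radius less than 1, and for $u\equiv0$ the second moments of $x_k$ and $z_k$ are bounded.

### *The Filter*

In matrix form, the filter of [1] for irreducible PU is

$$\begin{aligned}
\bar x_{k+1}^-&=F\bar x_k+Gu_k,&\alpha_{k+1}^-&=F\alpha_kF^T+Q_k,\\
\bar x_k&=\bar x_k^-+K_k\tilde z_k,&\alpha_k&=\alpha_k^--K_kS_kK_k^T ,
\end{aligned}\tag{2}$$

where $\tilde z_k=z_k-H\bar x_k^-$, $S_k=H\alpha_k^-H^T+R$, $K_k=\alpha_k^-H^TS_k^{-1}$ and

$$Q_k=Q+B\;\mathbb E_\Xi\!\left[\Xi\begin{pmatrix}\alpha_k+\bar x_k\bar x_k^T&\bar x_ku_k^T\\u_k\bar x_k^T&u_ku_k^T\end{pmatrix}\Xi^T\right]B^T .$$

Controls have the form $u_k=-\Gamma\bar x_k$ with constant $\Gamma$. The LDS is *autonomous* if $\Gamma=0$.

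*Definition 2.* The error, the adequacy statistic of [1], and the size of the information state are

$$e_k=x_k-\bar x_k,\qquad \theta_k=\tilde z_k^TS_k^{-1}\tilde z_k,\qquad t_k=1+\operatorname{tr}\alpha_k+|\bar x_k|^2 .$$

The triple $(x_k,\bar x_k,\alpha_k)$ is a homogeneous Markov chain for the filtration $\mathcal F_k=\sigma(x_0;\ \Xi_i,w_i,v_{i+1},\ i<k)$. Below, $c$ and $C$ are positive constants that may change from line to line. They never depend on time or on the measurements.

### *Zeros of the Uncertainty Channel*

*Definition 3.* A number $\zeta\in\mathbb C$ is a *zero* if there are complex vectors $\ell\ne0$ and $y$ with

$$\ell^*B=0,\qquad \ell^*F=\zeta\ell^*+y^*H .$$

These are the invariant zeros of $(F,B,H)$. Their largest modulus is $\zeta_*$, with $\zeta_*=0$ if there are none.

Put $J=B(HB)^+$ and $A=F(I-JH)$, so that $HJ=I$. If $\ell^*B=0$, multiplying the second equation of Definition 3 by $I-JH$ gives $\ell^*A=\zeta\ell^*$. The converse holds with $y^*=\ell^*FJ$. Hence the zeros are the uncontrollable eigenvalues of $(A,B)$.

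Let $\mathcal R$ be the controllable subspace of $(A,B)$, and let the rows of $\pi$ be an orthonormal basis of $\mathcal R^\perp$. Define $Z$ by $\pi A=Z\pi$, and put $Y=\pi FJ$. The eigenvalues of $Z$ are the zeros, and

$$\pi B=0,\qquad \pi F=Z\pi+YH.\tag{3}$$

If there are no zeros, all terms containing $\pi$ are absent. By pole placement, choose $W$ so that $A_0=A+BW$ is nilpotent on $\mathcal R$. Every nonzero eigenvalue of $A_0$ is then a zero.

## Data Processing in LDS with PU

### *Relations Valid for Arbitrary Measurements*

The variance of $a^T\Xi\phi$ lies between $c|a|^2|\phi|^2$ and $C|a|^2|\phi|^2$. Therefore $Q_k\succeq ct_kBB^T$ and $\|\alpha_{k+1}^-\|\le Ct_k$. The rank assumption gives $S_{k+1}\succeq ct_kI$, and hence

$$\|K_{k+1}\|\le C,\qquad t_{k+1}\le C(t_k+|z_{k+1}|^2),\qquad \theta_{k+1}\le C\Big(1+\frac{|z_{k+1}|^2}{t_k}\Big).\tag{4}$$

Next, $H\bar x_k=(I-RS_k^{-1})z_k+RS_k^{-1}H\bar x_k^-$, and the last term is bounded. The matrix $I-RS_k^{-1}$ is bounded. So is its inverse $I+R(H\alpha_k^-H^T)^{-1}$, because $H\alpha_k^-H^T\succeq HQH^T\succ0$. Thus for $k\ge1$

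$$|H\bar x_k|\le C(1+|z_k|),\qquad 1+|z_k|\le C\sqrt{t_k}.\tag{5}$$

Now project the filter by $\pi$. Put

$$\mu_k=\pi\bar x_k^-,\qquad \varepsilon_k=\pi(x_k-\bar x_k^-),\qquad \Pi_k=\pi\alpha_k^-\pi^T,\qquad \Lambda_k=\pi FK_k-Y .$$

From (1)–(3),

$$\mu_{k+1}=Z\mu_k+Yz_k+\pi Gu_k+\Lambda_k\tilde z_k,\tag{6}$$

$$\varepsilon_{k+1}=Z\varepsilon_k+\pi w_k-Yv_k-\Lambda_k\tilde z_k,\tag{7}$$

$$\Pi_{k+1}=Z\Pi_kZ^T+Q'-\Lambda_kS_k\Lambda_k^T,\qquad Q'=\pi Q\pi^T+YRY^T.\tag{8}$$

To check (8), write

$$\Pi_{k+1}=\pi F\alpha_k^-F^T\pi^T-(\Lambda_k+Y)S_k(\Lambda_k+Y)^T+\pi Q\pi^T$$

and expand, using (3) and $\Lambda_kS_k=Z\pi\alpha_k^-H^T-YR$. The essential point is that $Q'$ does not depend on the estimate.

### *Two Inequalities for Autonomous LDS*

Let the LDS be autonomous and mean-square stable. The first inequality says that a large information state shrinks unless the filter is surprised.

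Put $\Omega=\sum_{j\ge0}\mathcal T^{*j}(I)$, so that $\mathcal T^*\Omega=\Omega-I\preceq\rho\,\Omega$ for some $\rho<1$. Define

$$V_k=1+\operatorname{tr}\Omega(\alpha_k+\bar x_k\bar x_k^T),$$

which satisfies $t_k\le V_k\le Ct_k$. Prediction maps $\alpha+\bar x\bar x^T$ to $\mathcal T(\alpha+\bar x\bar x^T)+Q$. In the correction, $K\tilde z\tilde z^TK^T\preceq\theta KSK^T\preceq\theta\alpha^-$. Hence for every $\delta>0$

$$V_{k+1}\le\big(1+\delta+(1+\delta^{-1})\theta_{k+1}\big)(\rho V_k+C).$$

Taking $\delta$ small and $V_*$ large, we obtain a constant $c_0>0$ with

$$\log V_{k+1}\le\log\max(V_k,V_*)-c_0+C\theta_{k+1}.\tag{9}$$

The second inequality bounds the surprise. It uses the classical least-squares interpretation of the Kalman filter [11].

Fix the measurements, and with them the matrices $Q_j$. On the window $k<j\le k+n$, (2) is the Kalman filter of the linear Gaussian model with these covariances and initial law $\mathcal N(F\bar x_k,\alpha_{k+1}^-)$. Write the stacked measurements of that model as $\mathbf a+\mathbf T\mathbf g$, with $\mathbf g$ standard normal. The innovations decomposition gives, for the stacked data $\mathbf z$,

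$$\sum_{j=k+1}^{k+n}\theta_j=(\mathbf z-\mathbf a)^T(\mathbf T\mathbf T^T)^{-1}(\mathbf z-\mathbf a)=\min\{|\mathbf g|^2:\mathbf a+\mathbf T\mathbf g=\mathbf z\}.$$

So any trajectory that explains the data gives an upper bound. Take any solution of

$$\xi_{j+1}=A_0\xi_j+FJz_j\tag{10}$$

on the window, and put $\hat x_j=\xi_j+J(z_j-H\xi_j)$. Then $H\hat x_j=z_j$ and

$$\hat x_{j+1}-F\hat x_j=BW\xi_j+J(z_{j+1}-H\xi_{j+1}).$$

This increment has the form $Bd$, and it costs $(Bd)^TQ_j^{-1}Bd\le C|d|^2/t_j$. For the initial deviation $\hat x_{k+1}-F\bar x_k$, use $\alpha_{k+1}^-\succeq Q_k\succeq Q$. The result, with $C$ independent of $n$, is

$$\sum_{j=k+1}^{k+n}\theta_j\le C|\xi_{k+1}-F\bar x_k|^2+C\sum_{j=k+1}^{k+n}\frac{|\xi_j|^2+|z_j|^2}{\min(t_{j-1},t_j)}.\tag{11}$$

### *Upper Bound for the Error*

Keep the assumptions of the previous subsection, and fix $\lambda\ge1$ with $\lambda>\zeta_*$. Then $\sum_j\|Z^j\|\lambda^{-j}<\infty$.

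By (8), both $\Pi_k$ and $\Lambda_kS_k\Lambda_k^T$ have norm at most $C\lambda^{2k}$. By (4),

$$|\Lambda_k\tilde z_k|\le C\lambda^k\sqrt{\theta_k}\le C\lambda^k(1+|z_k|).$$

Solving (6) now gives

$$\mathbb E|\mu_k|^2\le C\lambda^{2k}.\tag{12}$$

It remains to bound the whole information state in terms of $\mu$. For an integer $n$, to be chosen, put

$$U_k=1+|\mu_{k+1}|^2+\sum_{i=1}^n|z_{k+i}|^2 .$$

Suppose that $V_k\ge2V_*$ and that $V_j>V_k/2$ for all $k<j\le k+n$. Start (10) from $\xi_{k+1}=F\bar x_k$. The component of this vector in $\mathcal R$ is annihilated by $A_0^N$, and its orthogonal component has norm $|\mu_{k+1}|$. Thus $\sum_j|\xi_j|^2\le CV_k+C_nU_k$, where $C$ does not depend on $n$. Inequalities (9) and (11) give

$$-\log2<\log(V_{k+n}/V_k)\le-c_0n+C+C_nU_k/V_k .$$

Fix $n$ with $c_0n\ge C+2$. Then $V_k\le C_nU_k$.

Consequently, for every $k$, either $V_j\le V_k/2$ for some $j\in(k,k+n]$, or $V_k\le CU_k$. In the second case $V_{k+1}\le CU_k$ by (4). We therefore get times $0=k_0<k_1<\dots$, with gaps at most $n$, such that

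$$V_{k_{i+1}}\le\tfrac12V_{k_i}+CU_{k_i}.$$

For $k_i\le k<k_{i+1}$, (4) gives $V_k\le C(V_{k_i}+U_{k_i})$. Iterating,

$$V_k\le CV_0+C\sum_{j\le k}2^{-(k-j)/n}U_j .$$

Taking expectations and using (12) gives $\mathbb EV_k\le C\lambda^{2k}$. The only property of the measurements used here is $\sup_k\mathbb E|z_k|^2<\infty$. Since $|e_k|^2\le2|x_k|^2+2V_k$, we have proved the following.

**Theorem 1.** *Let the LDS (1) be autonomous and mean-square stable. Then $\mathbb E|e_k|^2\le C_\lambda\lambda^{2k}$ for every $\lambda\ge1$ with $\lambda>\zeta_*$. In particular, the mean-square error is bounded if $\zeta_*<1$.*

## Divergence in Autonomous and Controlled LDS

Now let $\zeta_*>1$. Mean-square stability is replaced by two weaker conditions:

- **(S)** $F-G\Gamma$ has spectral radius less than 1.
- **(D)** For some constant gain $K$, the map $X\mapsto(I-KH)\mathcal T(X)(I-KH)^T$ has spectral radius less than 1.

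An autonomous mean-square stable LDS satisfies both, with $K=0$.

### *A Limit on Error Correction*

Choose a unit vector $g$ with $g^*Z=\zeta g^*$ and $|\zeta|=\zeta_*$. Put

$$\ell=\pi^Tg,\qquad\eta_k=g^*\varepsilon_k,\qquad p_k=g^*\Pi_kg,\qquad\delta_k=g^*\Lambda_kS_k\Lambda_k^Tg .$$

Note that $\eta_{k+1}=\ell^*(Fe_k+w_k)$. Also $\ell^*F\ne0$, since $\ell^*A=\zeta\ell^*$.

By (8), $p_{j+1}=\zeta_*^2p_j+g^*Q'g-\delta_j$. All $p_j$ are nonnegative, so

$$\sum_{j\ge n}\zeta_*^{-2(j+1-n)}\delta_j\le p_n+C .$$

Moreover $|g^*\Lambda_j\tilde z_j|\le\sqrt{\delta_j\theta_j}$. Solving (7) and applying the Cauchy–Schwarz inequality gives, for $k\ge n\ge1$,

$$\big|\zeta^{-(k+1-n)}\eta_{k+1}-\eta_n\big|\le C\sum_{j=n}^k\zeta_*^{\,n-j}(|w_j|+|v_j|)+\Big((p_n+C)\sum_{j=n}^k\theta_j\Big)^{1/2}.\tag{13}$$

Next we show that $\theta_j$ stays moderate however wrong the filter is. Put $s_j=1+|\phi_j|$ and $\varrho_j=s_j/\sqrt{t_j}$. By (5),

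$$\varrho_{j+1}\le C+\frac{C|x_{j+1}|}{1+|z_{j+1}|}.\tag{14}$$

Given $\mathcal F_j$, the vectors $x_{j+1}$ and $z_{j+1}$ are Gaussian with second moments at most $Cs_j^2$. The covariance of $z_{j+1}$ is at least $cs_j^2I$, so $\mathbb E[|z_{j+1}|^{-2/3}\mid\mathcal F_j]\le Cs_j^{-2/3}$. Apply Hölder's inequality with exponents $4$ and $4/3$ to the square root of (14), and Jensen's inequality to (4). This gives

$$\mathbb E[\varrho_{j+1}^{1/2}\mid\mathcal F_j]\le C,\qquad \mathbb E[\theta_{j+1}^{1/4}\mid\mathcal F_j]\le C(1+\varrho_j^{1/2}).\tag{15}$$

### *Probability of a Prescribed Measurement*

Let $a\ge1$, and let $\tau$ be $\mathcal F_j$-measurable with $|\tau|\le as_j$. Say that step $j$ is *steered to $\tau$* if

$$|z_{j+1}-\tau|\le1,\qquad|w_j|\le1,\qquad|v_{j+1}|\le C_a,\qquad|x_{j+1}|\le C(s_j+|\tau|).\tag{16}$$

For suitable constants, this event has conditional probability at least $c_as_j^{-L}$. To see this, put $d=\Xi_j\phi_j$ and consider two cases.

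If $|\phi_j|<1$, require $|d|,|w_j|\le1$. It remains for $v_{j+1}$ to fall in a unit ball whose center is bounded in terms of $a$. All this has probability at least $c_a$.

If $|\phi_j|\ge1$, require $|w_j|,|v_{j+1}|\le1$. Then $HBd$ must fall in a unit ball whose center has norm at most $C(s_j+|\tau|)$. Require also that the component of $d$ in $\ker HB$ have norm at most $s_j$. The admissible $d$ form a set of volume at least $cs_j^{r-L}$. On this set $|d|\le C(s_j+|\tau|)$, and the density of $d$ is at least $c_as_j^{-r}$.

### *Construction of a Burst*

Start the chain from any point with $|x_0|^2+t_0\le b$. Constants may now depend on $b$. Given a large $k$, let $n\ge2$ be the least integer with $\zeta_*^n\ge k^3$. The burst has three phases.

**Hidden phase.** Here the error grows while the innovations stay small.

As long as $|\tilde z_j|\le1$, the information state is bounded in terms of $b$ alone. For $\bar x_j$ this follows from (S), (4) and

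$$\bar x_{j+1}=(F-G\Gamma)\bar x_j+K_{j+1}\tilde z_{j+1}.$$

For $\alpha_j$ it then follows from (D), because $\alpha_{j+1}^-\preceq\mathcal T(\alpha_j)+CI$ and optimality of the Kalman gain gives

$$\alpha_{j+1}\preceq(I-KH)\alpha_{j+1}^-(I-KH)^T+KRK^T .$$

At the first step require $|\tilde z_1|\le1$ and $|x_1-x^\circ|\le1$, where the fixed point $x^\circ$ is chosen below. This has probability at least $c$, since $(x_1,z_1)$ is Gaussian with bounded mean and with covariance bounded above and below.

Steer the steps $j=1,\dots,n-1$ to the bounded targets $H\bar x_{j+1}^-$. Then $|\tilde z_j|\le1$ for all $j\le n$. By (7),

$$|\eta_{j+1}-\zeta\eta_j|\le C_1\qquad(2\le j<n),$$

where $C_1$ does not depend on $x^\circ$. Hence $|\eta_n|\ge\zeta_*^{n-2}\big(|\eta_2|-C_1/(\zeta_*-1)\big)$. Since $\eta_2=\ell^*(Fe_1+w_1)$ and $\ell^*F\neq0$, we can fix $x^\circ$ so that

$$|\eta_n|\ge\kappa\zeta_*^n,\qquad \kappa=2\|F\|+2.\tag{17}$$

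We also have $p_n\le C$ and $\theta_n\le C$.

**Transient phase.** Here the measurements rise to the scale of the true state without surprising the filter.

For $j\ge n$, steer step $j$ to a target of fixed direction and norm $\min(s_j,h\sqrt{t_j})$, where $h$ is a constant. By (14) and (16),

$$\varrho_{j+1}\le C_2+C_2\varrho_j/h,$$

with $C_2$ independent of $h$. Take $h=2C_2$. By (4), $\theta_{j+1}\le C$ at each such step.

In both phases, (4) and (16) show that $s_j+\sqrt{t_j}$ grows by at most a constant factor per step. In particular $\varrho_n\le C^n$. Since $\varrho_{j+1}\le C_2+\varrho_j/2$, there is a deterministic time $T\le Cn$ with $\varrho_T\le C$. Steering stops there, and $T<k$ for large $k$.

Each prescribed step has conditional probability at least $e^{-CT}$. So the event $\mathcal A$ that both phases occur satisfies

$$\mathbb P(\mathcal A)\ge e^{-CT^2}\ge e^{-C\log^2k}.$$

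**Free phase.** Condition on $\mathcal F_T$, within $\mathcal A$. The bounds above and (15) show that every $\theta_j^{1/4}$ with $j\ge n$ has conditional mean at most $C$. Hence $(\sum_{j=n}^k\theta_j)^{1/4}$ has conditional mean at most $Ck$. The first sum in (13) also has bounded conditional mean.

By Markov's inequality, with conditional probability at least $1/2$, the right side of (13) is at most $Ck^2$ and $|w_k|\le C$. For large $k$, (17) then gives

$$\|F\|\,|e_k|+C\ \ge\ |\eta_{k+1}|\ \ge\ \zeta_*^{k+1-n}(\kappa\zeta_*^n-Ck^2)\ \ge\ (\|F\|+1)\,\zeta_*^k .$$

Thus, uniformly over starting points with $|x_0|^2+t_0\le b$,

$$\mathbb P\big(|e_k|\ge\zeta_*^k\big)\ge e^{-C_b\log^2k}\qquad(k\ge k_b).\tag{18}$$

For Gaussian $x_0$, take $b$ so large that the starting condition has probability at least $1/2$. We have proved the following.

**Theorem 2.** *Let the LDS (1), with control $u_k=-\Gamma\bar x_k$, satisfy (S), (D) and $\zeta_*>1$. There is a constant $C$ such that, for all large $k$ and every $p>0$,*

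$$\mathbb E|e_k|^p\ge\zeta_*^{pk}\,e^{-C\log^2k}.$$

If also $\ker H\cap\ker\Gamma=\{0\}$, then (5) gives $|\bar x_k|\le C(1+|z_k|+|u_k|)$. In that case the stage cost $\mathbb E(|x_k|^2+|u_k|^2)$ is itself at least $\zeta_*^{2k-o(k)}$.

Theorems 1 and 2, with Jensen's inequality, determine the growth rate.

**Theorem 3.** *Let the LDS (1) be autonomous and mean-square stable, with $\zeta_*>1$. Then for $0<p\le2$*

$$\lim_{k\to\infty}\frac1k\log\mathbb E|e_k|^p=p\log\zeta_* .$$

### *Behavior of Single Trajectories*

Keep the assumptions of Theorem 3, and suppose also that no zero has modulus 1. We first show that the error is bounded in probability, although all its moments diverge.

The matrix $A_0$ has no eigenvalue on the unit circle. Solving its stable part forward and its unstable part backward gives a solution of (10) of the form

$$\xi_j=\sum_{i\ge1}\Phi_{j-i}z_i,\qquad \|\Phi_i\|\le C\omega^{|i|},\quad\omega<1 .$$

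This solution depends on future data. That is allowed, because (11) holds pathwise. Put $y_j=|\xi_j|^2+|z_j|^2$.

Fix $\bar V\ge\max(V_*,V_0)$. If $V_k>\bar V$, let $k-n$ be the last earlier time at which $V\le\bar V$. By (9) and (11),

$$\log V_k\le C_3\bar V-c_0n+C_3\,y_{k-n+1}+\frac{C_3}{\bar V}\sum_{j=k-n+1}^ky_j,\tag{19}$$

where $C_3$ does not depend on $\bar V$.

Extend the noises to negative times. Mean-square stability gives a stationary square-integrable solution $(x_j^s,z_j^s)$ of (1), with $\mathbb E|x_j-x_j^s|^2$ decaying geometrically. Hence $y_j\le y_j^s+\tilde y$, where

$$y_j^s=C\sum_{i\in\mathbb Z}\omega^{|j-i|}|z_i^s|^2,\qquad \tilde y=C\sum_{i\ge1}|x_i-x_i^s|^2 .$$

Both are integrable, and $y^s_j$ is stationary. Given $\epsilon>0$, there is therefore an $a$ with the following property. For each $k$, with probability at least $1-\epsilon$,

$$\sum_{j=k-n+1}^ky_j\le an\quad\text{and}\quad C_3\,y_{k-n+1}\le a+\frac{c_0n}2\qquad\text{for all }1\le n\le k .$$

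The first bound follows from the maximal ergodic inequality in reversed time. The second follows from a union bound, since $\sum_n\mathbb P(C_3y_0^s>a/2+c_0n/2)\to0$ as $a\to\infty$.

Take $\bar V$ so large that also $\bar V\ge2C_3a/c_0$. On this event, (19) shows that either $V_k\le\bar V$ or $\log V_k\le C_3\bar V+a$. So $t_k$ is bounded in probability, and hence so is $e_k$.

Bursts nevertheless recur. Fix $m>0$ and $\epsilon>0$, and choose $b$ with $\mathbb P(|x_k|^2+t_k>b)\le\epsilon$ for all $k$. Cut $[0,k]$ into $I=\lfloor k/n\rfloor$ blocks of length $n=\lceil m\log k/\log\zeta_*\rceil$. Call a block good if it starts with $|x|^2+t\le b$. With probability at least $1-2\epsilon$, at least half of the blocks are good.

By (18) and the Markov property, each good block ends with $|e|\ge k^m$ with conditional probability at least $q=e^{-C_b\log^2n}=k^{-o(1)}$. The probability that at least $I/2$ blocks are good and all of them fail is at most $(1-q)^{I/2}$, which tends to 0. Since $\epsilon$ is arbitrary,

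$$\mathbb P\Big(\max_{1\le j\le k}|e_j|\ge k^m\Big)\to1 .$$

By Fatou's lemma these events occur for infinitely many $k$ almost surely. Applying this with $m+1$ in place of $m$ completes the proof of the following.

**Theorem 4.** *Let the LDS (1) be autonomous and mean-square stable, with $\zeta_*>1$ and no zero of modulus 1. Then the laws of $e_k$ are tight, but almost surely*

$$\limsup_{k\to\infty}\frac{|e_k|}{k^m}=\infty\qquad\text{for every }m .$$

### *Example*

Consider a companion system with an uncertain last row:

$$x_{k+1}=\begin{pmatrix}0&1\\\sigma\chi_k&\sigma\chi_k'\end{pmatrix}x_k+w_k,\qquad z_k=(h_1\ \ h_2)\,x_k+v_k .$$

Here $\chi_k,\chi_k'$ are independent standard normal variables, $h_2\ne0$, and $0<\sigma^2<1/2$. The nonzero eigenvalues of $\mathcal T$ solve $\lambda^2=\sigma^2(\lambda+1)$, so the system is mean-square stable. Its only zero is $-h_1/h_2$.

For the sensor $(-1\ \ 2)$ the filter has bounded mean-square error. For the sensor $(-2\ \ 1)$ that error is $4^{k+o(k)}$, for every admissible $\sigma$. The two uncertainty channels have the same amplitude response.

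In the third-order example simulated in [1], the channel from the uncertain row of $F$ to the output has its zeros at the origin. The mechanism found here is absent there.

### *Analysis*

The following remarks concern autonomous mean-square stable systems.

- The Kalman filter that ignores the PU is an exponentially stable linear system driven by data with bounded second moments. Its mean-square error is bounded for every $\zeta_*$. The divergence is therefore caused by the PU term in (2).
- The rate in Theorem 3 does not depend on $Q$, $R$ or the size of the PU.
- By Theorem 4, very large errors are rare at each fixed time, so a Monte Carlo study can miss the divergence.
- If all equations are uncertain, then $B=I$ and there are no zeros. The error is then bounded in mean square for every $H$ of full row rank.

The last remark gives a repair. Add $\epsilon\operatorname{tr}(\alpha_k+\bar x_k\bar x_k^T)\,I$ to $Q_k$, with $\epsilon>0$ so small that $X\mapsto\mathcal T(X)+\epsilon\operatorname{tr}(X)I$ has spectral radius less than 1. The result is the filter (2) of a mean-square stable model with $B=I$. The bound on $\mathbb EV_k$ behind Theorem 1 needs only bounded second moments of the data. So the modified filter has bounded mean-square error on the original system, wherever its zeros lie.

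## Conclusions

For autonomous mean-square stable systems of the form (1), the zeros of the uncertainty channel govern the filter for irreducible PU. Its mean-square error is bounded when all zeros lie inside the unit circle. When one lies outside, the error grows at the exact exponential rate set by the largest zero, and the lower bound persists under linear feedback satisfying (S) and (D).

For $\zeta_*=1$ we have proved only that the growth is at most subexponential. Boundedness in that case is left open, as are the case $\operatorname{rank}HB<L$ and the filter for reducible PU.
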